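# A Hierarchy of Interactive Achievable Rates for Relay Networks with Receiver-Transmitter Feedback

Claude

*Autonomous unpublished manuscript*

*Abstract*—**We study discrete memoryless relay networks in which the receiver's output is fed back to the sender. The sender uses the feedback to hold an $r$-step conversation with the relays about each past block, which gives an achievable rate $R_r$. For two relays, $R_2$ already contains the rate of Tebbi et al., a later rate of Wu, and noisy network coding. We prove that $\sup_r R_r$ is the feedback capacity when the direct link adds noise in a finite abelian group, the links to and from the relays are noiseless, and the relays hold side information about independent components of the noise. No fixed number of steps suffices. For every $r$ and all large $\ell$, some network in this class has $R_{r+2}\ge\ell$, while $R_r$, the earlier rates just named, and the capacity without feedback are all $O(\log\ell)$.**

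*Keywords- relay network; receiver-transmitter feedback; interactive compression; achievable rate; capacity.*

## I. INTRODUCTION

Cover and El Gamal [1] determined the capacity of the relay channel when the receiver's output is fed back to the relay. When it is fed back only to the sender, no general formula is known. Gabbai and Bross [2] and Bross and Wigger [3] gave achievable rates for this case. In their schemes for discrete channels, the sender decodes the relay's compression index from the feedback and then helps to deliver it.

Tebbi, Mirmohseni, Ahmadian Attari and Aref [4] carried this approach over to two relays. For general networks, noisy network coding [5] and distributed decode-forward [6] give rates that ignore the feedback. The closest later work is by Wu [7], who lets the sender decode the compression indices of any number of relays and adds partial decoding at the relays. In all these schemes, a relay decides what to describe without learning anything about the receiver's output. For broadcast channels, [8] and [9] let the sender forward one receiver's compressed output to the other as side information for decoding.

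Interaction is well understood in source coding [11], [12] and in secret key generation [13], where the number of rounds can matter greatly [14], [15].

In this paper the sender acts as the receiver's agent in a conversation with the relays. It sends queries over the forward channel and decodes the replies from the feedback. There are three results.

- Theorem 1 gives an achievable rate $R_r$ for every discrete memoryless network and every number $r$ of steps. For two relays, $R_2$ is never below the rate of [4, Theorem 1].
- Theorem 2 gives a matching converse for a class of networks that extends the modulo-sum relay channel of Aleksic, Razaghi and Yu [10].
- Theorem 3 shows that, within this class, two more steps can raise the rate by an unbounded factor. The same networks separate the new rates by an unbounded factor from those of [4]–[6] and [7, Theorem 4].

Several tools come from earlier work. The superposition layers follow [4] and [7], and the error analysis adapts the distinguishability argument of [17] and [5]. The converse uses Kaspi's single-letterization [11]. The source in Theorem 3 is a tree version of the pointer chasing sources of [14], [15], analyzed by round elimination as in [16].

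Section II contains the definitions and Section III the results. Section IV gives the proofs, with three arguments deferred to appendices. Section V concludes.

## II. PRELIMINARIES AND DEFINITIONS

All alphabets are finite and logarithms are to base 2. The relays form the set $\mathcal N=\{1,\dots,N\}$. For $\mathcal J\subseteq\mathcal N$ we write $X_{\mathcal J}=(X_k:k\in\mathcal J)$ and $\mathcal J^c=\mathcal N\setminus\mathcal J$. Typicality, the packing lemma and Slepian–Wolf coding are as in [19].

*Definition 1:* A relay network is a memoryless channel $p(y_0,\dots,y_N|x_0,\dots,x_N)$. The sender has a uniform message $M$, and its input $X_{0,i}$ is a function of $(M,Y_0^{i-1})$. The input $X_{k,i}$ of relay $k$ is a function of $Y_k^{i-1}$. The receiver estimates $M$ from $Y_0^n$. The supremum of the rates achievable with vanishing error probability is $C_{\rm fb}$. The model of [4] is the case $N=2$.

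For comparison, $C_{\rm rt}$ denotes the capacity when $X_{0,i}$ is instead a function of $(M,Y_{\mathcal N}^{i-1})$, that is, with perfect relay-transmitter feedback. It is at least the capacity without feedback.

*Definition 2:* An *$r$-step strategy* starts with a pmf
$$p(q)\,p(v_0,u_0|q)\prod_{k\in\mathcal N}\Big[p(v_k|q,v_0)\,p(u_k|q,v_0,u_0,v_k)\,p(t_k,x_k|q,v_0,v_k)\Big]\,p(x_0|q,v_0,u_0,v_{\mathcal N},u_{\mathcal N}).\tag{1}$$
Let $\Theta$ be the tuple of all these variables, and put $L_0=(V_0,U_0)$ and $L_k=(V_k,U_k,T_k)$. The outputs are drawn from the channel. The *view* of the sender is initially $(Q,L_0,L_{\mathcal N},X_0,Y_0)$, and that of relay $k$ is $(Q,L_0,L_k,X_k,Y_k)$.

Then $r$ steps follow in a fixed order, each involving the sender and one relay. In step $j$, the speaker draws $W_j$ from a conditional pmf given its current view $A_j$. If $A_j'$ is the listener's current view, the step *costs* $I(W_j;A_j|A_j')$. Afterwards $W_j$ is appended to both views. The step is a *query* if the sender speaks, and a *reply* otherwise.

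Let $\Pi_k$ collect the $W_j$ exchanged with relay $k$. Let $\alpha_k$ be the total cost of the queries to relay $k$, and $\beta_k$ the total cost of its replies. Finally, each relay draws a description $\hat Y_k$ from a conditional pmf given its last view. We put $W=(W_1,\dots,W_r,\hat Y_{\mathcal N})$.

*Definition 3:* A *protocol* for a pair $(Z,S)$ is a finite sequence $\Pi=(W_1,W_2,\dots)$. Each $W_j$ is drawn either by the $Z$-party given $(Z,W^{j-1})$, or by the $S$-party given $(S,W^{j-1})$. Define
$$\alpha(\Pi)=I(\Pi;Z|S),\qquad \beta(\Pi)=I(\Pi;S|Z),\qquad \kappa(\Pi)=I(Z;S)-I(Z;S|\Pi).$$

These are the communication and key rates of interactive key generation [13]. By the chain rule, $\alpha$ is the sum of $I(W_j;Z|S,W^{j-1})$ over the steps of the $Z$-party, and $\beta$ is the analogous sum for the $S$-party. Also,
$$\kappa=I(\Pi;Z)-\alpha=I(\Pi;S)-\beta=\sum_{Z\text{-steps}}I(W_j;S|W^{j-1})+\sum_{S\text{-steps}}I(W_j;Z|W^{j-1}).\tag{2}$$
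The parties may keep private randomness between steps, because $p(w^j|z,s)$ still factors into a function of $(z,w^j)$ and a function of $(s,w^j)$. Public randomness is a first message independent of $(Z,S)$.

*Definition 4:* In a *modulo-sum network*, the pairs $(Z_k,S_k)$, $k\in\mathcal N$, are mutually independent and i.i.d. in time. Each $Z_k$ lies in a finite abelian group $\mathbb G_k$. Put $Z=Z_{\mathcal N}$ and $\mathbb G=\prod_k\mathbb G_k$. The sender's input is $X_0=(X,D_0,\dots,D_N)$ with $X\in\mathbb G$, and
$$Y_k=(S_k,D_0,D_k),\qquad Y_0=(Y,X_{\mathcal N}),\qquad Y=X+Z.$$
Let $B_k=\log|\mathcal D_k|$ for $0\le k\le N$, let $C_k=\log|\mathcal X_k|$ for $k\in\mathcal N$, and let $C_{\rm dir}=\log|\mathbb G|-H(Z)$. Put $B(\mathcal J)=B_0+\sum_{k\in\mathcal J}B_k$ for $\mathcal J\neq\emptyset$, and $B(\emptyset)=0$.

The network has *one active relay* if $D_0$ and all variables with index $k\ge2$ are constant. We then write $S,D,B,C$ for $S_1,D_1,B_1,C_1$. We also let $\eta\in[0,1]$ be the least constant such that $I(G;Z)\le\eta I(G;S)$ for all Markov chains $G-S-Z$.

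## III. MAIN RESULTS

Fix a strategy and numbers $\rho_0,\dots,\rho_N\ge0$. For $\mathcal J\subseteq\mathcal K\subseteq\mathcal N$, write
$$F=(Q,L_0,L_{\mathcal J^c},X_{\mathcal K^c}),\qquad O=(\Pi_{\mathcal J^c},\hat Y_{\mathcal K^c}),$$
and define
$$f(\mathcal J,\mathcal K)=\rho_0+\sum_{k\in\mathcal J^c}(\rho_k-\alpha_k)+I(\Theta;Y_0,O|F)-I(W;Y_{\mathcal N}|\Theta,Y_0,O),\tag{3}$$
$$f_0=I(\Theta;Y_0|Q)-I(W;Y_{\mathcal N}|\Theta,Y_0).\tag{4}$$

*Theorem 1:* For every discrete memoryless relay network and every $r\ge0$,
$$C_{\rm fb}\ \ge\ R_r:=\sup\ \min\Big\{f_0,\ \min_{\mathcal J\subseteq\mathcal K\subseteq\mathcal N}f(\mathcal J,\mathcal K)\Big\}.\tag{5}$$
The supremum is over all $r$-step strategies and $\rho_0,\dots,\rho_N\ge0$ such that, for all $k\in\mathcal N$ and $\mathcal J\subseteq\mathcal N$,
$$\rho_k\le I(U_k;Y_k|Q,L_0,V_k,T_k,X_k),\tag{6}$$
$$\rho_0+\rho_k\le I(U_0,U_k;Y_k|Q,V_0,V_k,T_k,X_k),\tag{7}$$
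$$\sum_{k\in\mathcal J}\alpha_k\le\rho_0+\sum_{k\in\mathcal J}\rho_k,\tag{8}$$
$$\sum_{k\in\mathcal J}\beta_k\le I(T_{\mathcal J};Y_0|Q,L_0,V_{\mathcal N},U_{\mathcal N},X_0,T_{\mathcal J^c}).\tag{9}$$

*Remark 1:* The $U$-layers carry the queries and parts of the message, and the $T$-layers carry the replies. The $V$-layers let the sender and the relays transmit coherently what they already share. Since a step may be constant, $R_r$ is nondecreasing in $r$.

*Corollary 1:* Each of the following is obtained with strategies that have no queries.

(a) For $N=2$, $R_2$ is at least the rate of [4, Theorem 1].

(b) $R_N$ is at least the rate of [7, Theorem 4], applied with one receiver and with $Y_0$ as the sender's observation.

(c) $R_0$ is at least the noisy network coding rate [5].

*Remark 2:* If a code uses the feedback only to recover quantities computed by the relays, it also works when the sender sees $Y_{\mathcal N}$ in place of $Y_0$. Its rate is therefore at most $C_{\rm rt}$. This applies to our code when there are no queries, and hence to the three earlier rates in Corollary 1. It also applies to the discrete schemes of [2], [3] and to every code without feedback. We do not claim that (5) contains the rates of [3] or [6] on every network.

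*Theorem 2:* For every modulo-sum network,
$$C_{\rm fb}=\sup_rR_r=C_{\rm dir}+\sup\ \min_{\mathcal J\subseteq\mathcal N}\Big\{\sum_{k\in\mathcal J}\big(C_k-\beta(\Pi_k)\big)+B(\mathcal J^c)+\sum_{k\in\mathcal J^c}\kappa(\Pi_k)\Big\}.\tag{10}$$
The last supremum is over protocols $\Pi_k$ of any finite length for a single copy of $(Z_k,S_k)$, subject to
$$\beta(\Pi_k)\le C_k\quad(k\in\mathcal N),\qquad\sum_{k\in\mathcal J}\alpha(\Pi_k)\le B(\mathcal J)\quad(\mathcal J\subseteq\mathcal N).\tag{11}$$

*Corollary 2:* Suppose that a modulo-sum network has one active relay, that $\eta<1$, and that $H(Z|S)\le B<C\le B+I(Z;S)$. Then $R_1=C_{\rm fb}=C_{\rm dir}+C>C_{\rm rt}$.

*Remark 3:* The gain already appears on small alphabets. Let $Z$ be a uniform bit, and let $S$ be $Z$ flipped with probability $0.08$, so that $\eta\le0.84^2$ [20]. Take $B=1$ and $C=\log3$. Since $I(Z;S)>0.597$, Corollary 2 gives $C_{\rm fb}=\log3>1.584$. Lemma 1 below gives $C_{\rm rt}<1.413$.

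*Theorem 3:* For every $r\ge0$ there is a constant $c$ with the following property. For every $N\ge1$ and all sufficiently large integers $\ell$, some modulo-sum network with $N$ relays, one of them active, satisfies
$$\ell\le R_{r+2}\le C_{\rm fb}\le\ell+c\log\ell,\qquad\max\{R_r,\,C_{\rm rt}\}\le c\log\ell.\tag{12}$$

*Remark 4:* The alphabets in Theorem 3 grow with $\ell$. By Remark 2, the earlier rates are $O(\log\ell)$ on these networks. The theorem also shows that the protocol length in (10) cannot be bounded independently of the network, even if one asks only for a constant fraction of capacity.

## IV. PROOFS

*Proof of Theorem 1:* We first make two assumptions, both removed in Appendix B.

(i) Each $W_j$ and $\hat Y_k$ is a deterministic function of the view from which it is drawn.

(ii) Each of (6)–(9) is strict unless its left side is zero.

Under (i), step $j$ costs $H(W_j|A_j')$. Let $a_j$ be this cost plus $\delta$ if the cost is positive, and zero otherwise. Let $\alpha_k'$ and $\beta_k'$ be the sums of $a_j$ over the queries and the replies of relay $k$. For small $\delta>0$, assumption (ii) still holds with these sums. We ignore rounding.

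One message $m\in[1,2^{n\nu R}]$ is sent over $\nu$ blocks of $n$ symbols. Applying the functions in (i) symbol by symbol to block $b$ defines sequences $W_j^n(b)$, $\Pi_k^n(b)$ and $\hat Y_k^n(b)$. Block $b$ carries indices $i_k(b)$ of $n\rho_k$ bits for $0\le k\le N$, and indices $c_k(b)$ of $n\beta_k'$ bits for $k\in\mathcal N$. The *histories* at block $b$ are
$$h_0=\big(i_0(b'):b'<b\big),\qquad g_k=\big(\hat Y_k^n(b'):b'<b-r\big),$$
$$h_k=\big(h_0,\ (i_k(b'):b'<b),\ (\Pi_k^n(b'):b'<b-r)\big).$$

*Random coding:* Independently for each block, generate $q^n$. Then, for all possible values of the arguments, generate
$$v_0^n(h_0),\quad u_0^n(h_0,i_0),\quad v_k^n(h_k),\quad u_k^n(h_k,i_0,i_k),$$
$$t_k^n(h_k,c_k),\quad x_k^n(h_k,c_k,g_k),\quad x_0^n(m,h_{\mathcal N},i_0,i_{\mathcal N}).$$
We call the arguments the *address* of the codeword. Each codeword is drawn symbol by symbol from its conditional pmf in (1), given its parent codewords. The parents' addresses are contained in its own.

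*Partitioning:*

1. For each block, each step $j$ involving relay $k$, and each value of $h_k$, independently assign a uniform bin index of $na_j$ bits to every sequence in $\mathcal W_j^n$.
2. Reserve $n\min\{\alpha_k',\rho_k\}$ bits of $i_k$ and $n(\alpha_k'-\rho_k)^+$ bits of $i_0$ for the queries to relay $k$. These fit, by (8) with $\mathcal J=\{k:\alpha_k'>\rho_k\}$.
3. For each block and each message, draw independent uniform *padding* bits for all remaining positions of $i_0,\dots,i_N$.

*Encoding:* In block $b$, for every $j$, the speaker of step $j$ sends the bin index of $W_j^n(b-j)$. A fixed sequence is used if $b\le j$. Query bins fill their reserved positions, and the padding of $m$ fills the rest. The reply bins of relay $k$ form $c_k$. Each node transmits its codeword $x_k^n$ with the resulting address.

*Decoding:* We analyze the ideal run, in which every decision of the sender and the relays is replaced by the true value. The real run agrees with it until the first wrong decision. In the ideal run, the addresses used in a block are independent of that block's codewords. Hence the symbols of each block are i.i.d. with the law of the strategy.

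*At the sender:* After block $b$, the sender finds the unique $c_{\mathcal N}$ whose codewords $t_k^n$ are jointly typical with $y_0^n$ and with the codewords it already knows. By the packing lemma and (9), this succeeds with probability tending to one. It then recovers each reply $W_j^n(b-j)$ from its bin index and the sender's view of block $b-j$. This is Slepian–Wolf decoding: either $a_j>H(W_j|A_j')$, or the reply is a function of that view.

*At the relays:* Relay $k$ finds the unique $(i_0,i_k)$ whose codewords are jointly typical with $y_k^n$ and its own codewords. This succeeds by the packing lemma, (6) and (7). It then recovers its queries by Slepian–Wolf decoding. Thus step $j$ about block $b$ is complete at the end of block $b+j$, and every history is known when it is needed.

*At the receiver:* A *hypothesis* consists of a message $m'$ and sequences $w'(1),\dots,w'(\nu)\in\mathcal W^n$. Through the bins and the padding, it determines all indices, histories and codewords recursively. It *survives* if, in every block $b$, these codewords are jointly typical with $y_0^n(b)$ and $w'(b)$. The receiver outputs the unique message that has a surviving hypothesis.

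The true hypothesis survives with probability tending to one. Appendix A shows that, with probability tending to one, no false message survives if $R$ is below the minimum in (5), $\delta$ is small and $\nu$ is large. ∎

*Proof of Corollary 1:* (a) The pmf in [4] is
$$p(v_1,x_1)p(v_2,x_2)p(x_0|v_1,v_2)\,p(y_0,y_1,y_2|x_0,x_1,x_2)\prod_{k}p(w_k|y_k,v_k,x_k),$$
where we write $W_k$ for the description called $\hat Y_k$ there. Put $E_k=(V_k,X_k)$. Under this pmf, the rate in [4] simplifies to $R^*=I(X_0;Y_0,W_1,W_2|E_1,E_2)$. Its constraints imply, for nonempty $\mathcal J\subseteq\{1,2\}$,
$$\sum_{k\in\mathcal J}I(W_k;Y_k|E_k,X_0,Y_0)<I(X_{\mathcal J};Y_0|X_0,V_1,V_2,X_{\mathcal J^c}),\tag{13}$$
$$\sum_{k\in\mathcal J}I(W_k;Y_k|E_k,Y_0)<I(E_{\mathcal J};Y_0|E_{\mathcal J^c}).\tag{14}$$
Here (13) comes from the first entries of the minima in [4, (2)–(4)]. Inequality (14) comes from the second entries in [4, (2), (3)] and the third entry in [4, (4)].

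Take $T_k=X_k$, let $W_1,W_2$ be two replies, let all $\rho_k=0$, and make the other auxiliaries constant. Then $\beta_k\le I(W_k;Y_k|E_k,X_0,Y_0)$, so (13) gives (9). Also $f_0=f(\mathcal N,\mathcal N)$, and the chain rule gives
$$f(\mathcal J,\mathcal K)=R^*+I(E_{\mathcal J};Y_0,W_{\mathcal J^c}|E_{\mathcal J^c})-I(W_{\mathcal J};Y_{\mathcal J}|E_1,E_2,Y_0,W_{\mathcal J^c}).$$
The last term is at most the left side of (14). Hence $f(\mathcal J,\mathcal K)\ge R^*$.

(b) Keep Wu's variables $V_k,U_k$, take $T_k=X_k$, and use his descriptions as $N$ replies. Make $Q$, $L_0$ and our $\hat Y_k$ constant. Set $\rho_0=0$ and $\rho_k=I(U_k;Y_k|V_k,X_k)$. Since $\beta_k\le I(W_k;Y_k|U_k,V_k,X_k)$, his constraint [7, (17)] implies (9). His bound for a cut $\mathcal J\ne\mathcal N$ is (3) with $\min_{k\in\mathcal N}\rho_k$ in place of $\sum_{k\in\mathcal J^c}\rho_k$. His rate is also bounded by $f_0=f(\mathcal N,\mathcal N)$.

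(c) Take $r=0$, all $L_k$ constant and all $\rho_k=0$. Then (3) becomes the noisy network coding expression
$$I(X_0,X_{\mathcal K};Y_0,\hat Y_{\mathcal K^c}|X_{\mathcal K^c},Q)-I(\hat Y_{\mathcal K};Y_{\mathcal K}|X_0,X_{\mathcal N},Y_0,\hat Y_{\mathcal K^c},Q),$$
and $f_0$ is its value at $\mathcal K=\mathcal N$. ∎

*Proof of Theorem 2:* For achievability, take all input components independent and uniform. Set $U_k=D_k$ and $\rho_k=B_k$ for $0\le k\le N$, and $T_k=X_k$. Make the other auxiliaries constant. The sender's view contains $Z=Y-X$, so it can run $\Pi_1,\dots,\Pi_N$ in turn with the relays.

By independence, $\alpha_k=\alpha(\Pi_k)$ and $\beta_k=\beta(\Pi_k)$. Thus (6) and (7) hold with equality, and (11) gives (8) and (9). Moreover,
$$I(\Theta;Y_0,O|F)=C_{\rm dir}+\sum_{k\in\mathcal J}C_k+\sum_{k\in\mathcal J^c}I(\Pi_k;Z_k),\qquad I(W;Y_{\mathcal N}|\Theta,Y_0,O)=\sum_{k\in\mathcal J}\beta_k.$$
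By (2), $f(\mathcal J,\mathcal K)$ is the term of (10) for $\mathcal J$, including $C_{\rm dir}$, whenever $\mathcal J\ne\mathcal N$. The term for $\mathcal N$ is $f_0$, and $f(\mathcal N,\mathcal N)\ge f_0$.

For the converse, fix a code of length $n$. Let
$$\Omega_k=\big(X_{k,1},(D_{0,1},D_{k,1}),\dots,X_{k,n},(D_{0,n},D_{k,n})\big),$$
and let $\Omega_k^{i-1}$ be its part before time $i$. This is a protocol for $(Z_k^n,S_k^n)$. Indeed, the $Z_k^n$-party can privately draw $M$ and all other pairs, and then simulate the sender and the other relays.

Since $X_{k,i}$ is a function of $(S_k^n,\Omega_k^{i-1})$, the chain rule and (2) give
$$\beta(\Omega_k)=\sum_iH(X_{k,i}|Z_k^n,\Omega_k^{i-1})\le nC_k,\qquad\sum_iH(X_{k,i}|\Omega_k^{i-1})\le\beta(\Omega_k)+\kappa(\Omega_k).\tag{15}$$
The pairs are independent of each other and of $M$, so
$$\sum_{k\in\mathcal J}\alpha(\Omega_k)\le I(\Omega_{\mathcal J};Z_{\mathcal J}^n|S_{\mathcal J}^n)\le H(\Omega_{\mathcal J}|S_{\mathcal J}^n)\le nB(\mathcal J),\tag{16}$$
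$$\sum_{k\in\mathcal N}\beta(\Omega_k)\le I(\Omega_{\mathcal N};S_{\mathcal N}^n|M,Z^n)\le H(\Omega_{\mathcal N}|M,Z^n).\tag{17}$$

Fix $\mathcal J$ and let $\Delta=(Y^n,X_{\mathcal J}^n,\Omega_{\mathcal J^c})$, which contains $Y_0^n$. Expanding $H(\Omega_{\mathcal J^c})$ in time order and using (15),
$$H(\Delta)\le n\log|\mathbb G|+n\sum_{k\in\mathcal J}C_k+nB(\mathcal J^c)+\sum_{k\in\mathcal J^c}\big(\beta(\Omega_k)+\kappa(\Omega_k)\big).$$
The pair $(M,Y_0^n)$ determines $X_0^n$, and hence $Z^n$ and $\Omega_{\mathcal N}$. So (17) gives $H(\Delta|M)\ge nH(Z)+\sum_k\beta(\Omega_k)$. Subtracting,
$$I(M;Y_0^n)\le nC_{\rm dir}+\sum_{k\in\mathcal J}\big(nC_k-\beta(\Omega_k)\big)+nB(\mathcal J^c)+\sum_{k\in\mathcal J^c}\kappa(\Omega_k).\tag{18}$$

It remains to pass to a single copy. Fix $k$ and drop it from the notation. Let $J$ be uniform on $\{1,\dots,n\}$, and put $\Pi=(J,Z^{J-1},S_{J+1}^n,\Omega)$. This is a protocol for $(Z_J,S_J)$: the first three entries are public randomness, and each party privately samples its missing coordinates given them. We have
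$$\alpha(\Omega)=\sum_i\big[H(Z_i|S_i)-H(Z_i|Z^{i-1},S^n,\Omega)\big]\ge n\alpha(\Pi),$$
$$\beta(\Omega)=\sum_i\big[H(S_i|Z_i)-H(S_i|S_{i+1}^n,Z^n,\Omega)\big]\ge n\beta(\Pi),$$
$$I(\Omega;Z^n)=\sum_iI(\Omega,Z^{i-1};Z_i)\le nI(\Pi;Z_J).$$
Hence $\kappa(\Omega)\le n\kappa(\Pi)$ by (2).

The resulting protocols $\Pi_k$ do not depend on $\mathcal J$, and they satisfy (11) by (15) and (16). Therefore (18) bounds $I(M;Y_0^n)/n$ by the right side of (10). Fano's inequality completes the proof. ∎

*Lemma 1:* A modulo-sum network with one active relay has $C_{\rm rt}\le C_{\rm dir}+(1-\eta)B+\eta C$.

*Proof:* With relay-transmitter feedback, $X_{0,i}$ is a function of $(M,S^{i-1})$, and the relay's input $X_1^n$ is a function of $(M,S^n)$. Put $G_i=(M,X_1^n,S^{i-1})$. Then $G_i-S_i-Z_i$ is a Markov chain, and $Z^{i-1}$ is independent of $Z_i$ given $G_i$. Conditioning the $i$th symbol of $Y^n$ on $(G_i,Z^{i-1})$ gives $H(Y^n|M,X_1^n)\ge\sum_iH(Z_i|G_i)$. Thus
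$$I(M;Y^n|X_1^n)\le nC_{\rm dir}+\eta\sum_iI(G_i;S_i)=nC_{\rm dir}+\eta H(X_1^n|M).$$
It follows that
$$I(M;Y_0^n)\le nC_{\rm dir}+(1-\eta)I(M;X_1^n)+\eta H(X_1^n).$$
Finally, $I(M;X_1^n)\le I(M;D^n|S^n)\le nB$ and $H(X_1^n)\le nC$. Now apply Fano's inequality. ∎

*Proof of Corollary 2:* The one-step protocol $\Pi=Z$ has $\alpha=H(Z|S)$, $\beta=0$ and $\kappa=I(Z;S)$. It achieves $C_{\rm dir}+C$, which is the largest value (10) can take. Lemma 1 gives the strict inequality. ∎

The next lemma is proved in Appendix C.

*Lemma 2:* For every $h\ge1$ there is a constant $\gamma_h$ such that, for every integer $\ell\ge2$, some pair $(Z,S)$ with uniform marginals has the following properties.

(a) Some $h$-step protocol has $\kappa=\ell$ and $\alpha+\beta\le\gamma_h\log\ell$.

(b) Every protocol with at most $h-1$ steps has $\kappa\le12h+(\alpha+\beta)/\ell$.

(c) $\eta\le\ell^{-2}$.

*Proof of Theorem 3:* Take the pair of Lemma 2 with $h=r+2$, and identify the alphabet of $Z$ with a cyclic group. Put $B=\lceil\gamma_h\log\ell\rceil$ and $C=\ell+B$. Then $C_{\rm dir}=0$. Property (a) and the achievability proof of Theorem 2 give $R_{r+2}\ge\ell$, and (10) gives $C_{\rm fb}\le\ell+B$. Property (c) and Lemma 1 give $C_{\rm rt}\le B+1$ for large $\ell$.

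To bound $R_r$, take any $r$-step strategy that satisfies (6)–(9) and has $f_0>0$. Put $\Xi=(\Pi_1,\hat Y_1)$. The pair $(Z,S)$ is independent of $\Theta$, and the sender can simulate the inactive relays. So, given $\Theta$, the transcript $\Xi$ is a protocol for $(Z,S)$ with at most $r+1$ steps. Its averaged parameters are
$$\bar\alpha=I(\Xi;Z|S,\Theta),\qquad\bar\beta=I(\Xi;S|Z,\Theta),\qquad\bar\kappa=I(\Xi;S|\Theta)-\bar\beta.$$

Take $\mathcal J=\mathcal K=\mathcal N\setminus\{1\}$. Then $O=\Xi$, and the initial view of relay 1 is $(F,D,S)$. The chain rule, (8) and (7) give
$$\bar\alpha\le I(\Xi;\Theta,Z|F,D,S)\le\alpha_1\le\rho_0+\rho_1\le B.\tag{19}$$
Since $Y$ is independent of $\Theta$ and $f_0>0$, we also have $\bar\beta\le I(\Theta;Y_0|Q)\le C$. Property (b) now gives $\bar\kappa\le12h+(B+C)/\ell$.

Using the independence of $Y$ and $\Theta$ again,
$$\begin{aligned}I(\Theta;Y_0,\Xi|F)&\le I(\Theta,Z;\Xi|F)\le B+I(\Theta,Z;\Xi|F,D)\\&=B+I(S;\Xi|F,D)+I(\Theta,Z;\Xi|F,D,S)-\bar\beta\\&\le B+\alpha_1+\bar\kappa.\end{aligned}$$
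The last step uses (19) and $I(S;\Xi|F,D)\le I(S;\Xi|\Theta)$, which holds because $S$ is independent of $\Theta$. Therefore $f(\mathcal J,\mathcal K)\le2B+\bar\kappa=O(\log\ell)$, with a constant that depends only on $r$. ∎

## V. CONCLUSION

Receiver-transmitter feedback lets the sender question the relays before they settle on what to forward. The resulting rates contain the two-relay rate of [4] and can exceed it by an unbounded factor. They converge to the capacity of every modulo-sum network in Definition 4, and no fixed number of steps achieves a constant fraction of capacity throughout that class. The converse uses the independence of the pairs $(Z_k,S_k)$, and we leave the dependent case open.

## APPENDIX A

### ERROR ANALYSIS AT THE RECEIVER

Condition on the ideal run, including all codewords, bin indices and padding bits that it uses. All unused entries keep their original laws given their parents.

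Fix a hypothesis with $m'\ne m$ and compare it with the truth. Define the following times, each equal to $\nu+1$ if there is no such block.

- $\tau_0$ is the first block in which $i_0$ differs.
- $\tau_k$ is the first block in which $i_0$, $i_k$ or $\Pi_k^n$ differs.
- $\sigma_k$ is the first block in which $i_0$, $i_k$, $\Pi_k^n$ or $\hat Y_k^n$ differs.

These times form the *pattern* of the hypothesis. There are at most $(\nu+1)^{2N+1}$ patterns, and we fix one. A block is *regular* if it lies in no interval $[\theta,\theta+r]$ with $\theta$ one of these times. At most $e=(2N+1)(r+1)$ blocks are not regular.

Consider a regular block $b<\tau_0$. Put $\mathcal J=\{k:\tau_k<b\}$ and $\mathcal K=\{k:\sigma_k<b\}$, so that $\mathcal J\subseteq\mathcal K$. By regularity, $h_k$ is false for $k\in\mathcal J$, and $g_k$ is false for $k\in\mathcal K\setminus\mathcal J$. Two events must occur in this block.

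First, $i_0$ and $i_{\mathcal J^c}$ must take their true values. Apart from the query bins of the relays in $\mathcal J^c$, their bits are either padding of $m'$ or bin bits under a false history. These bits are independent and uniform. So this event has probability at most
$$2^{-n[\rho_0+\sum_{k\in\mathcal J^c}(\rho_k-\alpha_k')]}.\tag{20}$$

Second, the block must pass the typicality test. The pattern forces the codewords in $F$ and the $O$-part of $w'(b)$ to be the true ones. Every other codeword has a false address. Since $F$ contains all parents of its members in (1), these other codewords are jointly drawn from $\prod_ip(\theta_i|f_i)$.

Let $\epsilon>0$ denote a quantity that vanishes with the typicality parameter. At most $2^{n(H(\Theta,W|F,O,Y_0)+\epsilon)}$ pairs $(\theta^n,w'(b))$ pass the test. Each such $\theta^n$ has probability at most $2^{-n(H(\Theta|F)-\epsilon)}$. Under assumption (i),
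$$H(\Theta|F)-H(\Theta,W|F,O,Y_0)=I(\Theta;Y_0,O|F)-I(W;Y_{\mathcal N}|\Theta,Y_0,O).$$

Combine this with (20). Given that the earlier blocks follow the pattern, the probability that block $b$ follows it and passes the test is at most a number $\pi_b(w'(b))$. This number does not depend on the other $w'(b')$, and
$$\sum_{w'(b)}\pi_b(w'(b))\le2^{-n(f(\mathcal J,\mathcal K)-r\delta-2\epsilon)}.$$

In a regular block $b>\tau_0$, the history $h_0$ is false, so every address is false. The same count, with $F=Q$ and $O$ empty and without the factor (20), gives the exponent $f_0-2\epsilon$. In the other blocks take $\pi_b=1$, whose sum is $|\mathcal W|^n$.

Let $f$ be the minimum in (5). We may assume $f>r\delta+2\epsilon$. The bounds multiply over the blocks, and the sum over $w'$ factors. Hence the expected number of surviving hypotheses with a false message is at most
$$2^{n\nu R}\,(\nu+1)^{2N+1}\,|\mathcal W|^{ne}\,2^{-n(\nu-e)(f-r\delta-2\epsilon)}.$$
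For $R<f$, choose $\delta$ and $\epsilon$ small and then $\nu$ large. The bound tends to zero as $n\to\infty$. ∎

## APPENDIX B

### REMOVING ASSUMPTIONS (i) AND (ii)

We use the strong functional representation lemma of Li and El Gamal [18]. For finite-valued $(A,W)$, it provides a finite-valued $\Lambda$, independent of $A$, such that $W$ is a function of $(A,\Lambda)$ and
$$H(W|\Lambda)\le I(A;W)+\log(I(A;W)+1)+4.$$

Fix a strategy satisfying (6)–(9), and a small $\epsilon>0$. Treat $\mu$ channel uses as one, with $\mu$ i.i.d. copies of $\Theta$. Run the conversation only on the first $\mu'=\lfloor(1-2\epsilon)\mu\rfloor$ copies, which we write in boldface. Number the final descriptions as $W_{r+1},\dots,W_{r+N}$.

Let $\Gamma_j$ be the conditional pmf from which $W_j$ is drawn. It is a finite-valued function of the speaker's view. For $j=1,2,\dots$ in turn, apply the lemma to $(\boldsymbol\Gamma_j,\mathbf W_j)$ with a fresh independent $\Lambda_j$. Append $\Lambda=(\Lambda_j)_j$ to $Q$. The new strategy satisfies (i). Averaged over $\Lambda$, the $\mu'$ copies are still i.i.d. with the original law.

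Let $G$ be any tuple of the original variables that exist before step $j$. Then $\Lambda_j$ is independent of $\mathbf G$, and $W_j-\Gamma_j-G$ is a Markov chain. Hence
$$H(\mathbf W_j|\mathbf G,\Lambda)\le H(\mathbf W_j|\Lambda_j)-I(\mathbf W_j;\mathbf G)\le\mu'I(W_j;\Gamma_j|G)+o(\mu).\tag{21}$$

With $G=A_j'$, this bounds the new cost of step $j$ by $\mu'$ times the old cost, plus $o(\mu)$. If the old cost is zero, then $\Gamma_j=p(\cdot|A_j')$ almost surely, so the new cost is exactly zero. Replace each $\rho_k$ by $(1-\epsilon)\mu\rho_k$. The mutual informations in (6), (7) and (9) are multiplied by $\mu$. So the constraints and (ii) hold for large $\mu$.

Since $\Lambda$ is independent of $\Theta^\mu$, the new value of $I(\Theta;Y_0,O|F)$ is at least $\mu'$ times the old one. The new last term of (3) equals
$$H(\mathbf W|\boldsymbol\Theta,\mathbf Y_0,\Lambda)-H(\mathbf O|\boldsymbol\Theta,\mathbf Y_0,\Lambda).$$
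Summing (21) with $G=(\Theta,Y_0,W^{j-1})$ bounds the first entropy by $\mu'I(W;Y_{\mathcal N}|\Theta,Y_0)+o(\mu)$. The second entropy equals $I(\mathbf O,\Lambda;\mathbf Y_{\mathcal N}|\boldsymbol\Theta,\mathbf Y_0)$, which is at least $\mu'I(O;Y_{\mathcal N}|\Theta,Y_0)$. The difference is therefore at most $\mu'I(W;Y_{\mathcal N}|\Theta,Y_0,O)+o(\mu)$.

The same estimates apply to (4). Divide by $\mu$, let $\mu\to\infty$, and then let $\epsilon\to0$. ∎

## APPENDIX C

### PROOF OF LEMMA 2

At level 0, let $Z=S$ be uniform on $\{0,1\}^\ell$. Given the pair $(Z',S')$ of level $h-1$, put $s=\log(|\mathcal Z'||\mathcal S'|)$ and $d=\lceil2\ell^2s^2\rceil$. The pair of level $h$ is
$$Z=(J,P_1,\dots,P_d),\qquad S=(K_1,\dots,K_d),$$
where $J$ is uniform on $\{1,\dots,d\}$. Given $J$, the pair $(K,P):=(K_J,P_J)$ has the law of $(Z',S')$. All other $K_i$ and $P_i$ are independent copies of $Z'$ and $S'$, respectively.

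By induction, both marginals are uniform and $I(Z;S)=\ell$. Also, $J$ is independent of $S$. One level increases $s$ to $ds+\log d$, so $\log d=O(\log\ell)$ at each fixed level.

*Property (a):* The parties announce the $h$ successive indices in turn. The last speaker also announces the $\ell$-bit string that they have reached. Given this transcript, $Z$ and $S$ are independent, so $\kappa=\ell$. Either of $Z$ and $S$, together with the indices, determines the string. Hence $\alpha$ and $\beta$ are each at most the sum of $\log d$ over the levels.

*Property (c):* If $G-S-Z$ is a Markov chain, then
$$I(G;Z)\le I(G;P,K|J)=\frac1d\sum_iI(G;K_i)\le\frac{I(G;S)}d.\tag{22}$$

*Property (b):* Put $\Psi=\kappa-(\alpha+\beta)/\ell$. We show by induction that $\Psi\le12h$ at level $h$ for every protocol with $h$ alternating steps that the $S$-party begins. This suffices, since any protocol with at most $h-1$ steps takes this form after merging steps and adding constant ones. For $h=0$ we have $\Psi=0$.

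Let $h\ge1$ and write $\Pi=(W_1,\Pi')$. If $\beta>\ell^2$, then $\Psi<0$. Otherwise $I(W_1;S)\le I(Z;S)+\beta\le2\ell^2$. Put $G=(J,W_1)$. Applying (22) to $W_1$ gives $I(G;P,K)\le s^{-2}$. By Pinsker's inequality, the law of $(G,(P,K))$ is within total variation $1/s$ of the product of its two marginals.

The Markov chains $P-(K,G)-S$ and $K-(P,G)-Z$ give
$$\alpha\ge I(\Pi';P|S,G)\ge I(\Pi';P|K,G),\qquad\beta\ge I(\Pi';K|Z,G)\ge I(\Pi';K|P,G).$$
Also $I(Z;S|\Pi)\ge I(P;K|G,\Pi')$. Therefore
$$\Psi\le\ell-I(P;K|G,\Pi')-\frac{I(\Pi';P|K,G)+I(\Pi';K|P,G)}{\ell}.\tag{23}$$

Given $G$, each party can privately sample its other coordinates from its own member of $(K,P)$. So $\Pi'$ is a protocol for $(K,P)$ with $h-1$ alternating steps. It is begun by the holder of $P$, who is the $S'$-party of level $h-1$. Extend its conditional pmfs arbitrarily where they are undefined.

Now run the same protocols with $(K,P)$ drawn independently of $G$. The law of $(G,K,P,\Pi')$ changes by at most $1/s$ in total variation. Under the new law, the right side of (23) is an average of values of $\Psi$ at level $h-1$. It is therefore at most $12(h-1)$.

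It remains to compare the two laws. If two laws of a pair $(A,A')$ are at total variation distance $\delta$, their values of $H(A|A')$ differ by at most $1+\delta\log|\mathcal A|$. To see this, couple them optimally and condition on the indicator of disagreement. The right side of (23) contains six conditional entropies of $P$ or $K$, with coefficients of absolute value at most one. Each changes by at most 2. Hence $\Psi\le12(h-1)+12=12h$. ∎

## REFERENCES

[1] T. M. Cover and A. El Gamal, "Capacity theorems for the relay channel," *IEEE Trans. Inf. Theory*, vol. 25, 1979.

[2] Y. Gabbai and S. I. Bross, "Achievable rates for the discrete memoryless relay channel with partial feedback configurations," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

[3] S. I. Bross and M. A. Wigger, "On the relay channel with receiver-transmitter feedback," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[4] M. A. Tebbi, M. Mirmohseni, M. Ahmadian Attari, and M. R. Aref, "An achievable rate region for a two-relay network with receiver-transmitter feedback," arXiv preprint, Sep. 2011.

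[5] S. H. Lim, Y.-H. Kim, A. El Gamal, and S.-Y. Chung, "Noisy network coding," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[6] S. H. Lim, K. T. Kim, and Y.-H. Kim, "Distributed decode-forward for relay networks," *IEEE Trans. Inf. Theory*, vol. 63, 2017.

[7] Y. Wu, "Achievable rates for discrete memoryless multicast networks with and without feedback," arXiv:1504.04515.

[8] Y. Wu and M. Wigger, "Coding schemes with rate-limited feedback that improve over the nofeedback capacity for a large class of broadcast channels," arXiv:1401.6219.

[9] Y. Wu, "Achievable rate regions for cooperative relay broadcast channels with rate-limited feedback," arXiv:1601.04657.

[10] M. Aleksic, P. Razaghi, and W. Yu, "Capacity of a class of modulo-sum relay channels," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[11] A. H. Kaspi, "Two-way source coding with a fidelity criterion," *IEEE Trans. Inf. Theory*, vol. 31, 1985.

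[12] N. Ma and P. Ishwar, "Some results on distributed source coding for interactive function computation," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[13] J. Liu, P. Cuff, and S. Verdú, "Secret key generation with limited interaction," *IEEE Trans. Inf. Theory*, vol. 63, 2017.

[14] M. Bafna, B. Ghazi, N. Golowich, and M. Sudan, "Communication-rounds tradeoffs for common randomness and secret key generation," arXiv:1808.08907.

[15] N. Golowich and M. Sudan, "Round complexity of common randomness generation: The amortized setting," arXiv:1909.00323.

[16] H. Klauck, A. Nayak, A. Ta-Shma, and D. Zuckerman, "Interaction in quantum communication and the complexity of set disjointness," in *Proc. ACM STOC*, 2001.

[17] A. S. Avestimehr, S. N. Diggavi, and D. N. C. Tse, "Wireless network information flow: A deterministic approach," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[18] C. T. Li and A. El Gamal, "Strong functional representation lemma and applications to coding theorems," *IEEE Trans. Inf. Theory*, vol. 64, 2018.

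[19] A. El Gamal and Y.-H. Kim, *Network Information Theory*. Cambridge Univ. Press, 2011.

[20] R. Ahlswede and P. Gács, "Spreading of sets in product spaces and hypercontraction of the Markov operator," *Ann. Probab.*, vol. 4, 1976.
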